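# Critical Dimensions for a Class of Inverse Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

Harder and Wachsmuth studied the identification of weights in a convex control problem for the Poisson equation in dimension $d\le3$. They proved boundedness of the optimal controls, Lipschitz continuity and directional differentiability with respect to the weights, and C-stationarity of local minimizers. We determine how far the dimension can be raised. Under their remaining assumptions, each of these results fails for every $d\ge4$, even for smooth integrands. If state and control enter the objective in separate terms, the results hold exactly for $d\le4$. If, in addition, the control cost is quadratic with a continuous coefficient and the control bounds are constant or absent, they hold exactly for $d\le7$. The positive results for $d\ge4$ are proved on boxes and smooth domains. The counterexamples work on every bounded open set and need no control constraints.

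**Keywords:** inverse optimal control, critical dimension, unbounded optimal control, C-stationarity

**MSC:** 49K20, 49N60, 35J40

## 1 Introduction

Optimality conditions for bilevel control problems rest on regularity and stability of the lower-level solutions. We study these properties for the problem

$$
\min_{y,u}\ \sum_{i=1}^n\alpha_i\int_\Omega\phi_i(x,y,u)\,dx+\frac{\alpha_0}2\|u\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad-\Delta y=u,\quad y\in H_0^1(\Omega),\quad u\in U_{\rm ad},\tag{P($\alpha$)}
$$

where $\Omega\subset\mathbb R^d$ and the $\phi_i$ are convex in $(y,u)$. The weights are recovered from an observation $y_d\in L^2(\Omega)$ by solving

$$
\min_{\alpha,y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad(y,u)\text{ solves (P}(\alpha)),\quad\alpha\in K,\tag{IOP}
$$

where $K\subset\mathbb R^n$ is the unit simplex.

For $d\le3$, Harder, Wachsmuth, 2018 proved that the optimal control is bounded, that it is a Lipschitz continuous and directionally differentiable function of $\alpha$, and that local minimizers of (IOP) are C-stationary. Later work treats value function reformulations (Dempe et al., 2019) and M-stationarity for a subclass (Harder, Wachsmuth, 2021).

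The restriction $d\le3$ makes every feasible state bounded. One may suspect that it is only a convenience, since the state equation is linear and the objective is strongly convex. Indeed, for quadratic tracking objectives, Casas, Wachsmuth, 2022 obtain bounded optimal controls in every dimension, even for semilinear equations.

Our goal is to show that the restriction is necessary, and to find the last admissible dimension $d^*$ for three nested classes.

| Class | Structure | $d^*$ |
|---|---|---|
| (I) | jointly convex $\phi_i(x,y,u)$ | 3 |
| (II) | $\phi_i=g_i(x,y)+h_i(x,u)$ | 4 |
| (III) | $\phi_i=g_i(x,y)+\frac12a_i(x)u^2$, continuous $a_i$, constant or no bounds | 7 |

All classes are subject to Assumption 2.1. For $4\le d\le d^*$, we prove the results listed above on boxes and smooth domains. For every $d>d^*$, we construct a problem that has no solution with a bounded state. Admitting unbounded states restores existence for (P($\alpha$)), but not the other results. The solution map can violate any prescribed modulus of continuity, and the stationarity system can be unsolvable because the adjoint state is not in $H^1$. The precise statement is Theorem 4.6.

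Without control bounds, a problem of class (III) reduces to the equation $\Delta(a\Delta y)+D_yg(x,y)=0$, which has no maximum principle. For regularity of higher-order Dirichlet problems under sign and growth conditions, see Grunau, Sweers, 1997 and Schnieders, Sweers, 2021. For boundedness in the borderline dimension, see Frehse, 1970. Our bounds need no growth condition in $y$.

Two of our tools have precedents in boundary regularity theory. For $5\le d\le7$, we use a perturbed form of the weighted positivity of $\Delta^2$ due to Maz'ya, see Maz'ya, 2002. The iteration over scales in Section 3.2 rests on the same amplification principle as Li, 2026, Lemma 4.3. There, a capacitary potential $U$ with $|1-U(0)|>1$ yields a domain on which a polyharmonic Dirichlet problem has an unbounded solution. In our setting the domain is fixed and the amplification comes from a convex objective. A variable control cost makes it possible already for $d=5$.

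The paper is organized as follows. Section 2 contains the a priori bounds for the lower-level problem. The counterexamples are constructed in Section 3. In Section 4, we derive the consequences for (IOP).

## 2 Lower-level problem

We use the hypotheses of Harder, Wachsmuth, 2018, Assumption 2.1, with the condition $d\le3$ removed.

**Assumption 2.1.**

1. We have $\alpha\in[0,2]^n$ and $\alpha_0>0$. The set $\Omega\subset\mathbb R^d$ is nonempty, open and bounded.
2. We have $U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$ with measurable, possibly infinite bounds $u_a<u_b$. There is $u_0\in U_{\rm ad}\cap L^\infty(\Omega)$.
3. Each $\phi_i$ is measurable in $x$, and convex and $C^2$ in $(y,u)$.
4. There is $\hat p\ge1$ with $\hat p>d/2$ such that, for every $M>0$ and suitable $C_M>0$, $\gamma_M\in L^1(\Omega)$, $\mu_M\in L^{\hat p}(\Omega)$,

$$
|D_u\phi_i|+|D^2_{(y,u)}\phi_i|\le C_M\qquad\text{if }|y|,|u|\le M,\tag{2.1a}
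$$

$$
|\phi_i|\le\gamma_M+C_Mu^2,\qquad|D_y\phi_i|\le\mu_M+C_Mu^2\qquad\text{if }|y|\le M.\tag{2.1b}
$$

**Definition 2.2.** Class (I) consists of all problems satisfying Assumption 2.1. Such a problem belongs to class (II) if $\phi_i=g_i(x,y)+h_i(x,u)$ for all $i$. It belongs to class (III) if, moreover, $h_i=\frac12a_i(x)u^2$ with $a_i\in C(\bar\Omega)$, and $u_a,u_b$ are constants in $[-\infty,\infty]$.

From now on, $d\ge4$ unless stated otherwise, so that $\hat p>2$. We write $r=|x|$ and $\|\cdot\|_s$ for the $L^s$-norm. Let $G=(-\Delta)^{-1}$ be the solution operator of the state equation, and let $N$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$. Extending functions by zero, we have

$$|Gv|\le G|v|\le N*|v|.\tag{2.2}$$

Hence $G\colon L^{\hat p}\to L^\infty$ is bounded, and so is $G^k\colon L^2\to L^\infty$ for $k>d/4$.

### 2.1 Solutions with possibly unbounded states

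We abbreviate

$$\phi=\frac{\alpha_0}2u^2+\sum_{i=1}^n\alpha_i\phi_i,\qquad J_\alpha(u)=\int_\Omega\phi(x,Gu,u)\,dx.$$

Each $\phi_i$ lies above its tangent plane at $(0,0)$. This plane has its constant term in $L^1$ and its slopes in $L^2$. Thus $J_\alpha\colon L^2(\Omega)\to(-\infty,\infty]$ is well defined, and it is lower semicontinuous by Fatou's lemma. It is also strongly convex and finite at $u_0$. It therefore has a unique minimizer $S(\alpha)$ on $U_{\rm ad}$, which we take as the solution of (P($\alpha$)).

The next lemma will identify the solutions of our examples.

**Lemma 2.3.** Let $U_{\rm ad}=L^2(\Omega)$, $J_\alpha(\bar u)<\infty$ and $\bar y=G\bar u$. Set $\bar p=-D_u\phi(\cdot,\bar y,\bar u)$ and $m=D_y\phi(\cdot,\bar y,\bar u)$. Suppose that $\bar p\in L^2(\Omega)$ has compact support in $\Omega$, that $m\in L^1(\Omega)$ and $N*|m|\in L^2(\Omega)$, and that $-\Delta\bar p=m$ in distributions. Then $\bar u=S(\alpha)$.

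*Proof.* For $v\in C_c^\infty(\Omega)$, the function $Gv$ is smooth in $\Omega$, so $\int m\,Gv=\int\bar pv$. By (2.2), $\int|m||Gv|\le\|N*|m|\|_{L^2(\Omega)}\|v\|_2$. The identity therefore extends to all $v\in L^2(\Omega)$. Convexity gives $J_\alpha(\bar u+v)-J_\alpha(\bar u)\ge\int(m\,Gv-\bar pv)=0$. ∎

### 2.2 Truncation of separated integrands

For the rest of Section 2, the problem belongs to class (II), and $\Omega$ is a box or has a $C^\infty$ boundary. Then $G$ maps $L^s$ into $W^{2,s}$ for $1<s<\infty$.

Write $\phi=g(x,y)+h(x,u)$ with $g(x,0)=0$. For $R\ge1$, let $g^R(x,\cdot)$ agree with $g(x,\cdot)$ on $[-R,R]$ and be continued by its tangents. Let $u$ solve (P($\alpha$)) with $g^R$ in place of $g$, and set

$$y=Gu,\qquad m=D_yg^R(\cdot,y),\qquad p=Gm,\qquad m_0=4n\mu_1.$$

Since $|m|\le2n\mu_R$, the function $p$ is bounded, and

$$\int mz=-\int p\,\Delta z\qquad\text{for all }z\in H^2(\Omega)\cap H_0^1(\Omega).\tag{2.3}$$

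Constants $C$ in this section are independent of $R$ and $\alpha$.

**Lemma 2.4.** We have $u\in L^\infty(\Omega)$ and, almost everywhere,

$$-C(1+p^+)\le u\le C(1+p^-),\tag{2.4a}$$

$$m\operatorname{sgn}y\ge|m|-m_0,\qquad-pu\ge\tfrac12|pu|+\tfrac{\alpha_0}4u^2-C(1+|p|).\tag{2.4b}$$

Moreover, $\|y\|_{H^2}+\|m\|_1+\|pu\|_1\le C$.

*Proof.* The truncated state cost is Gâteaux differentiable on $L^2(\Omega)$. Hence $u$ minimizes $v\mapsto\int(pv+h(\cdot,v))$ over $U_{\rm ad}$, and $(p+D_uh(\cdot,u))(u_0-u)\ge0$ a.e. With the bounded function $\xi=D_uh(\cdot,u_0)$, strong convexity gives

$$\alpha_0(u-u_0)^2\le-(p+\xi)(u-u_0).$$

This implies (2.4a) and $-pu\ge\frac{\alpha_0}2u^2-C(1+|p|)$. In particular, $-pu\ge|pu|-2C(1+|p|)$. Averaging the last two estimates gives the second part of (2.4b). The first part follows from the monotonicity of $D_yg^R(x,\cdot)$.

Taking $z=y$ in (2.3) and using $\|p\|_1\le C\|m\|_1$, we find

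$$\|my\|_1+\tfrac12\|pu\|_1+\tfrac{\alpha_0}4\|u\|_2^2\le C(1+\|u\|_2+\|m\|_1).$$

For every $M>0$, we have $\|m\|_1\le2n\|\mu_M\|_1+M^{-1}\|my\|_1$. A large fixed $M$ yields the claim. ∎

### 2.3 Boundedness in dimension four

We use a De Giorgi iteration. Because of the control constraints, $|u|$ does not control $|p|$, so the adjoint state has to be estimated within the iteration.

**Lemma 2.5.** If $d=4$, then $\|y\|_\infty\le C$.

*Proof.* We use Lorentz norms, with $\|f\|_{2,\infty}=\sup_B|B|^{-1/2}\int_B|f|$. The Hölder and Sobolev inequalities in these spaces (O'Neil, 1963; Peetre, 1966) give

$$\int|fvw|\le C\|f\|_{2,\infty}\|v\|_{4,2}\|w\|_{4,2},\qquad\|v\|_4\le C\|v\|_{4,2},\qquad\|\nabla z\|_{4,2}\le C\|\Delta z\|_2$$

for $z\in H^2\cap H^1_0$. Together with (2.2), they show that $w_B=G(\chi_B\operatorname{sgn}p)$ satisfies

$$\|w_B\|_\infty+\|\nabla w_B\|_{4,2}\le C|B|^{1/2}\tag{2.5}$$

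for measurable $B\subset\Omega$. Since $\int_B|p|=\int mw_B$, we get $\|p\|_{2,\infty}\le C$.

For $k>0$, put $A_k=\{|y|>k\}$ and

$$E(k)=\int_{A_k}(|m|+|pu|+u^2),\qquad D(k)=\|\chi_{A_k}\nabla y\|_{4,2}^2,\qquad P(k)=\|\chi_{A_k}p\|_{2,\infty}.$$

These functions are nonincreasing and bounded by $C$. Let $X=E+D$.

Given $t>0$, choose a smooth even function $\eta$ with values in $[0,1]$ such that $\eta(s)=0$ for $|s|\le k$, $\eta(s)=1$ for $|s|\ge k+t$, and $t|\eta'|+t^2|\eta''|\le C$. For $\tau(s)=\int_0^s\eta$, we have

$$-\Delta\tau(y)=\eta(y)u-\eta'(y)|\nabla y|^2.$$

The Sobolev inequality gives

$$D(k+t)\le C\big(E(k)+t^{-2}D(k)^2\big).\tag{2.6}$$

Testing (2.3) with $\tau(y)$ gives $\int(m\tau(y)-\eta(y)pu)\le Ct^{-1}P(k)D(k)$. We insert (2.4b) and use

$$t\chi_{A_{k+2t}}\le|\tau(y)|\le|y|\chi_{A_k},\qquad\int_{A_k}(m_0|y|+1+|p|)\le C|A_k|^{1/4}.$$

This yields

$$\min(1,t)\,E(k+2t)\le C\big(t^{-1}P(k)D(k)+|A_k|^{1/4}\big).\tag{2.7}$$

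Next, we test (2.3) with $\eta(y)w_B$ and obtain

$$\int_B\eta(y)|p|=\int w_B\big(\eta(y)m-\eta'(y)pu+\eta''(y)p|\nabla y|^2\big)+2\int\eta'(y)\,p\,\nabla y\cdot\nabla w_B.$$

For $t\le1$, (2.5) therefore implies $P(k+t)\le Ct^{-2}X(k)^{1/2}$. The embedding $W_0^{1,4}\subset L^{16}$, applied to $(|y|-k)^+$, gives $|A_{k+t}|^{1/4}\le Ct^{-4}D(k)^2$. Using (2.7) at level $k+t$ and (2.6) at level $k+3t$, we arrive at

$$X(k+4t)\le C_1t^{-5}X(k)^{3/2}\qquad(0<t\le1).\tag{2.8}$$

To start the iteration, take $t=k\ge1$ in (2.7). Since $|A_k|^{1/4}\le\|y\|_4/k$, we get $E(3k)\le C/k$. Then (2.6) gives $X(4k)\le C/k$. Hence there is $k_0$, independent of $R$ and $\alpha$, with $C_1X(k_0)^{1/2}\le2^{-10}$.

For $k_{j+1}=k_j+4\cdot2^{-j}$, induction in (2.8) shows $X(k_j)\le2^{-10j}X(k_0)$. Thus $D(k_0+8)=0$, and $|y|\le k_0+8$. ∎

### 2.4 Boundedness in dimensions five to seven

We write $[z]=|\nabla^2z|+r^{-1}|\nabla z|$. The case $a=1$ of the next lemma is Maz'ya's inequality.

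**Lemma 2.6.** Let $5\le d\le7$. There are $\varepsilon_0,c>0$ with the following property. If $\|a-1\|_{L^\infty(\mathbb R^d)}\le\varepsilon_0$ and $\Gamma=N*(N/a)$, then

$$\int a\,\Delta z\,\Delta(\Gamma z)\ge\frac12z(0)^2+c\int r^{4-d}[z]^2$$

for every compactly supported $z$ that belongs to $W^{2,s}(\mathbb R^d)$ for all $s<\infty$.

*Proof.* By density, let $z$ be smooth. Since $a\Delta\Gamma=-N$, the left-hand side equals $\frac12z(0)^2+\mathcal Q_a$, where

$$\mathcal Q_a=\int\big(a\Gamma|\Delta z|^2+2a\,\Delta z\,\nabla\Gamma\cdot\nabla z+N|\nabla z|^2\big).$$

Set $I_2=\int r^{4-d}|\Delta z|^2$, $I_1=\int r^{2-d}|\nabla z|^2$ and $I_r=\int r^{2-d}(\partial_rz)^2\le I_1$. Integration by parts gives $\int r^{3-d}\partial_rz\,\Delta z=(d-2)I_r$. By the Cauchy–Schwarz inequality, $(d-2)^2I_r\le I_2$.

For $a=1$, we have $\Gamma=c_dr^{4-d}$ and $N=2(d-4)c_dr^{2-d}$. Therefore

$$
\frac{\mathcal Q_1}{c_d}=I_2+2(d-4)I_1-2(d-4)(d-2)I_r
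\ge\Big(1-\frac{2(d-4)(d-2)}{(d-2)^2+2(d-4)}\Big)\big(I_2+2(d-4)I_1\big).
$$

The fraction equals $6/11$, $4/5$ and $30/31$ for $d=5,6,7$.

For general $a$, the convolution formula shows that $\Gamma$ and $\nabla\Gamma$ change by at most $C\varepsilon_0r^{4-d}$ and $C\varepsilon_0r^{3-d}$. Thus $|\mathcal Q_a-\mathcal Q_1|\le C\varepsilon_0(I_1+I_2)$. Finally, two integrations by parts give $\int r^{4-d}|\nabla^2z|^2\le I_2+CI_1$. ∎

**Lemma 2.7.** If $5\le d\le7$ and the problem belongs to class (III), then $\|y\|_\infty\le C$.

*Proof.* Suppose first that $u_a$ is finite. Then $y\ge-M$ for a fixed $M$, so $m\ge-2n\mu_M$ and $p\ge-C$. By (2.4a), $u\le C$, and the claim follows. The case of finite $u_b$ is symmetric.

Now let $U_{\rm ad}=L^2(\Omega)$. Then $p=a\Delta y$ with $a=\alpha_0+\sum\alpha_ia_i\ge\alpha_0$. By (2.3) and (2.4b),

$$\int a\,\Delta y\,\Delta(\varphi y)\le\int\varphi m_0|y|\qquad\text{for }0\le\varphi\in C^\infty(\bar\Omega).\tag{2.9}$$

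Let $|y|$ attain its maximum $H$ at $x_0$.

*Localization.* If $x_0$ is near a smooth boundary, we pass to boundary normal coordinates. We extend $y$ oddly, and extend $a$, $m_0$ and the metric evenly. The metric has no mixed normal-tangential entries. Hence the extended Laplacian has Lipschitz principal coefficients and bounded first-order coefficients. Inequality (2.9) holds on each side of the boundary, and the two inequalities can be added. For a box, we reflect across the faces.

Next, we move $x_0$ to $0$, normalize the coefficients there and magnify by a large factor. Absorbing the volume element into $a$, we obtain on the unit ball $B$

$$\int_Ba\,Ly\,L(\varphi y)\le C\int_B\varphi m_0|y|\qquad\text{for }0\le\varphi\in C_c^\infty(B).\tag{2.10}$$

Here $|a-1|\le\varepsilon$, and the operator $L$ satisfies $|(L-\Delta)z|\le\varepsilon r[z]$ for all $z$. The number $\varepsilon\le\varepsilon_0$ will be chosen depending only on $d$. By uniform continuity of the $a_i$, the magnification is independent of $x_0$, $R$ and $\alpha$.

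*Choice of the test function.* Extend $a$ by $1$ and take $\Gamma\ge0$ from Lemma 2.6. Then $\Gamma+r|\nabla\Gamma|+r^2|\Delta\Gamma|\le C_dr^{4-d}$. Interior estimates on dyadic annuli give $\int_Br^{d-2}[\Gamma]^2\le C_d$. Also, $\Gamma\in W^{2,s}(B)$ for $s<d/(d-2)$, a range that includes the conjugate exponent of $\hat p$.

Let $\zeta\in C_c^\infty(B)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ for $r\le\frac12$. By mollification, (2.10) holds for $\varphi=\zeta^2\Gamma$. Its right-hand side is at most $CH$.

Put $z=\zeta y$. The functions $Ly\,L(\varphi y)$ and $Lz\,L(\Gamma z)$ agree for $r<\frac12$. On the rest of $B$, their $L^1$-norms are at most $C(1+H)$ by Lemma 2.4. Thus

$$\int a\,Lz\,L(\Gamma z)\le C(1+H).$$

Since $[\Gamma z]\le C_dr^{4-d}[z]+H[\Gamma]$, replacing $L$ by $\Delta$ causes an error of at most

$$C_d\,\varepsilon\int_Br[z][\Gamma z]\le C_d\,\varepsilon\Big(H^2+\int r^{4-d}[z]^2\Big).$$

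For small $\varepsilon$, Lemma 2.6 gives $H^2/4\le C(1+H)$. ∎

It remains to remove the truncation.

**Theorem 2.8.** Let $\Omega$ be a box or have a $C^\infty$ boundary. Consider a problem of class (II) with $d=4$, or of class (III) with $4\le d\le7$. Then

$$\sup_{\alpha\in[0,2]^n}\|S(\alpha)\|_\infty<\infty.\tag{2.11}$$

*Proof.* Fix $R$ above the bound from Lemma 2.5 or Lemma 2.7. The truncated objective is at most $J_\alpha$, and the two agree at $u$. Hence $u=S(\alpha)$. Now $|m|\le2n\mu_R$ bounds $\|p\|_\infty$ uniformly in $\alpha$, and (2.4a) bounds $\|u\|_\infty$. ∎

## 3 Counterexamples to boundedness

In this section, $\Omega$ is any bounded open set, translated so that $0\in\Omega$. We take $n=1$, $\alpha_1=1$ and $U_{\rm ad}=L^2(\Omega)$, and write $\bar u=S(1)$, $\bar y=G\bar u$. We call the problem *singular* if it has the following properties.

- (a) The state $\bar y$, and hence also $\bar u$, is unbounded.
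- (b) The infimum of $J_1$ over controls with bounded state equals $J_1(\bar u)$. By uniqueness of $\bar u$, this infimum is not attained.
- (c) The function $\bar p=-D_u\phi(\cdot,\bar y,\bar u)$ is not in $H^1(\Omega)$.

Fix a nondecreasing $\vartheta\in C^\infty(\mathbb R)$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. We use the convex functions

$$\Theta_1(s)=\int_0^s\vartheta(t)\,dt,\qquad\Theta_2(s)=\int_0^st\,\vartheta(t)\,dt.$$

By $\zeta\ge0$ we denote a smooth cutoff function that equals $1$ near $0$ and is supported in a sufficiently small ball in $\Omega$.

### 3.1 Coupled integrands

The first example penalizes violations of an inequality $u\ge k(x)y-\ell(x)$. A large state then forces a large control, which in turn raises the state.

**Example 3.1.** For every $d\ge4$, there is a singular problem of class (I) with $\alpha_0=1$ and $\phi_1\in C^\infty(\mathbb R^d\times\mathbb R^2)$.

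*Proof.* Let $Y=t^{1/4}$ with $t=\log(1/r)$ if $d=4$. Let $Y=r^{-\theta}$ with $\theta=(2d-9)/4$ if $d\ge5$. Set $U=-\Delta Y$ and $W=-\Delta U$. For $d=4$, as $r\to0$,

$$U=r^{-2}(2Y_t-Y_{tt})\sim\tfrac12r^{-2}t^{-3/4},\qquad W=r^{-4}(Y_{tttt}-4Y_{tt})\sim\tfrac34r^{-4}t^{-7/4}.$$

For $d\ge5$,

$$U=\theta(d-2-\theta)r^{-\theta-2},\qquad W=(\theta+2)(d-4-\theta)r^{-2}U.$$

In both cases, near the origin, $U$ and $W$ are positive, $U\in L^2\setminus H^1$, $W\in L^1$, and $|\nabla Y|^2\le CYU$. The fluxes of $Y$ and $U$ through small spheres tend to zero. Hence $-\Delta Y=U$ and $-\Delta U=W$ hold in distributions across $0$. The decisive property is

$$\Lambda:=\lim_{r\to0}\frac{YW}{U^2}>1.$$

Indeed, $\Lambda=3$ for $d=4$, and $\Lambda=1+1/(\theta(d-2-\theta))$ otherwise.

Choose $\gamma,\varepsilon>0$ with $\gamma\Lambda/(\gamma+1)>1+\varepsilon$, and put

$$k=\frac{\gamma W}{(\gamma+1)U},\qquad\ell=kY-(1+\varepsilon)U.$$

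Then $kY/U$ and $\ell/U$ have positive finite limits. In particular, $\ell\to\infty$ and $k/\ell\to0$ as $r\to0$. Define

$$\Phi(x,y,u)=\frac{\gamma+1}\varepsilon\,\zeta(x)\,\Theta_2\big(k(x)y-u-\ell(x)\big),\qquad\Phi(0,y,u)=0.$$

This function is convex in $(y,u)$.

We check (2.1). Given $M\ge1$, we have $\ell\ge2M(k+1)$ near $0$. For such $x$ and $|y|\le M$, the argument of $\Theta_2$ is at most $-u-\ell/2$. If it is positive, then $|u|>\max(M,k)$ and the argument is at most $|u|$. Thus $\Phi=0$ for $|u|\le M$, and $\Phi+|D_y\Phi|\le Cu^2$ for all $u$. Away from $0$, the functions $k$ and $\ell$ are smooth and bounded on $\operatorname{supp}\zeta$. Hence $\Phi$ is smooth and satisfies (2.1).

Set $\bar y=\zeta Y$, $\bar u=-\Delta\bar y$ and $\bar p=\gamma\zeta U$. Near $0$, the argument of $\Theta_2$ at $(\bar y,\bar u)$ equals $\varepsilon U\ge1$. There we have $D_y\Phi=\gamma W$ and $D_u\Phi=-(\gamma+1)U$. Consequently,

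$$e_1=-\Delta\bar p-D_y\Phi(\cdot,\bar y,\bar u),\qquad e_2=-\bar p-\bar u-D_u\Phi(\cdot,\bar y,\bar u)$$

belong to $C_c^\infty(\Omega\setminus\{0\})$. We take $\phi_1=\Phi+e_1y+e_2u$.

The negative part of $m=-\Delta\bar p$ is bounded, so $N*|m|=\bar p+2N*m^-\in L^2(\Omega)$. Moreover, $J_1(\bar u)<\infty$ because $U\in L^2$. Lemma 2.3 shows that $\bar u$ is optimal. This gives (a) and (c).

For (b), let $y_j=\bar y\,(1-\vartheta(Y/j-1))\in C_c^\infty(\Omega)$. This function agrees with $\bar y$ outside a ball shrinking to $0$. Near $0$, we have $|\Delta y_j|+|ky_j|\le CU$. Dominated convergence gives $J_1(-\Delta y_j)\to J_1(\bar u)$. ∎

### 3.2 Separated integrands

Let $d\ge5$. We apply forces on a sequence of concentric spheres, each pushing the state towards zero. If a force moves the state at the center more than twice as far as on its sphere, the value at the center can change sign and grow in modulus.

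When the control is cheaper by a factor $\beta$ inside the sphere, the two displacements turn out to be

$$c_0(\beta)=\frac1{d-2}\Big(\frac\beta2+\frac1{d-4}\Big),\qquad c_1(\beta)=\frac1{d-2}\Big(\frac\beta d+\frac1{d-4}\Big).$$

They satisfy

$$\frac{c_0(\beta)}{c_1(\beta)}-2=\frac{\beta(d-4)^2-2d}{2\beta(d-4)+2d}.\tag{3.1}$$

We set $\eta=1/100$ and $\beta_j=1+\kappa\varepsilon_j$ for $j\ge1$, where

$$(\kappa,\varepsilon_j)=\begin{cases}(10,\,1)&\text{if }5\le d\le7,\\(1,\,j^{-1/2})&\text{if }d=8,\\(0,\,1)&\text{if }d\ge9.\end{cases}$$

For $\beta=\beta_j$, the right-hand side of (3.1) is at least $1/32$, $\varepsilon_j/2$ and $1/4$, respectively. Thus

$$c_0(\beta_j)\ge(2+3\eta\varepsilon_j)\,c_1(\beta_j).\tag{3.2}$$

For a number $\delta\in(0,1/8]$ to be fixed below, let

$$\delta_j=\delta\varepsilon_j,\qquad\rho_1=1,\qquad\rho_{j+1}=\delta_j^2\rho_j,\qquad\Sigma_j=\{|r-\rho_j|\le\delta_j\rho_j\}.$$

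Choose smooth radial functions $0\le\chi_j\le1$, supported in $\{\delta_j\rho_j<r<\rho_j\}$ and equal to $1$ on $\{2\delta_j\rho_j\le r\le(1-\delta_j)\rho_j\}$. The reciprocal of the control cost will be

$$b=1+\kappa\sum_j\varepsilon_j\chi_j.$$

It is smooth away from $0$, and $1\le b\le1+\kappa\le11$. It is continuous if $d=8$ and constant if $d\ge9$.

The function $Q=\min(1,r^{2-d})$ is superharmonic. Let $Q_j$ be its convolution with a nonnegative radial mollifier of radius $\delta_j$. Then $0\le Q_j\le Q$, with $Q_j=Q$ for $|r-1|\ge\delta_j$. Define

$$q_j=\rho_j^{-2}Q_j(\cdot/\rho_j),\qquad\sigma_j=-\Delta q_j,\qquad w_j=N*(bq_j).$$

The function $\sigma_j$ is smooth, nonnegative and supported in $\Sigma_j$, and $q_j=N*\sigma_j$.

**Lemma 3.2.** With constants depending only on $d$, we have $1/C\le w_j(0)\le C$ and

$$|w_j(0)-c_0(\beta_j)|\le C\delta_j,\qquad|w_j-c_1(\beta_j)|\le C\delta_j\ \text{ on }\Sigma_j,\tag{3.3a}$$

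$$|w_j-w_j(0)|\le C(r/\rho_j)^2,\qquad0\le w_j\le C(\rho_j/r)^{d-4}.\tag{3.3b}$$

*Proof.* Newton's formula for radial potentials reads

$$w_j(\rho_jt)=\frac1{d-2}\int_0^\infty F_j(s)\min\{1,(s/t)^{d-2}\}\,s\,ds,\qquad F_j(s)=b(\rho_js)Q_j(s).$$

We have $0\le F_j\le11Q$, and $F_j\ge1$ on $[0,\frac12]$. This gives (3.3b) and the bounds on $w_j(0)$.

Further, $F_j=\beta_j$ on $[2\delta_j,1-\delta_j]$. Since $\delta_{j-1}\le2\delta_j$ for $j\ge2$, we also have $F_j=s^{2-d}$ on $[1+\delta_j,1/(2\delta_j)]$. Replacing $F_j$ by $\beta_j$ on $(0,1)$ and by $s^{2-d}$ on $(1,\infty)$ therefore changes the integral by $O(\delta_j+\delta_j^{d-4})=O(\delta_j)$. The resulting expression equals $c_0(\beta_j)$ at $t=0$ and $c_1(\beta_j)$ at $t=1$. It is Lipschitz in $t$ near $1$, which proves (3.3a). ∎

We now superpose the $w_j$ with alternating signs. Let

$$M_1=1,\qquad M_{j+1}=(1+\eta\varepsilon_j)M_j,\qquad t_j=\frac{M_j+M_{j+1}}{w_j(0)},\qquad Z=-1-\sum_{j\ge1}(-1)^jt_jw_j.$$

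The series converges away from $0$ by (3.3b). In all cases $\varepsilon_jM_j\to\infty$, since $\log M_j$ grows at least like a multiple of $\sqrt j$.

**Lemma 3.3.** If $\delta$ is small enough, then $(-1)^jZ\ge\frac\eta2\varepsilon_jM_j$ on $\Sigma_j$ for all $j$.

*Proof.* By construction, $-1-\sum_{i<j}(-1)^it_iw_i(0)=(-1)^jM_j$. Hence, on $\Sigma_j$,

$$(-1)^jZ\ge M_j-t_jw_j-\sum_{i<j}t_i|w_i-w_i(0)|-\sum_{i>j}t_iw_i.$$

We have $t_i\le CM_i$, $M_i\le M_{i+1}\le2M_i$ and $\rho_{i+1}/\rho_i=\delta_i^2\le1/64$. By (3.3b), the two sums are at most

$$C\sum_{i<j}M_i(\rho_j/\rho_i)^2+C\sum_{i>j}M_i\,\rho_i/\rho_j\le C\delta_jM_j.$$

Together with (3.2) and (3.3a), this yields

$$(-1)^jZ\ge M_j\Big(1-\frac{2+\eta\varepsilon_j}{2+3\eta\varepsilon_j}-C\delta_j\Big)\ge\varepsilon_jM_j\Big(\frac{2\eta}3-C\delta\Big).\qquad∎$$

We fix such a $\delta$ and realize the forces as the derivative of a convex state cost.

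**Example 3.4.** For every $d\ge5$, there is a singular problem of class (II) with

$$\phi(x,y,u)=g(x,y)+\frac{u^2}{2b(x)},\qquad g\in C^\infty(\mathbb R^d\times\mathbb R).$$

For $d\ge8$ it belongs to class (III), and for $d\ge9$ we have $b=1$.

*Proof.* To obtain property (c), we add small concentrated forces. Choose smooth $\tilde\sigma_j\ge0$, supported in $\Sigma_j$, such that

$$\|\tilde\sigma_j\|_1+\|N*N*\tilde\sigma_j\|_\infty\le2^{-j},\qquad\|\nabla N*\tilde\sigma_j\|_2\ge j.\tag{3.4}$$

Such functions are obtained by finely mollifying a small multiple of the surface measure on a $(d-3)$-dimensional disc in the interior of $\Sigma_j$. Indeed, the kernel $N*N=c_dr^{4-d}$ is locally integrable in dimension $d-3$, whereas $N$ is not. From (3.4) we also get $\|N*\tilde\sigma_j\|_2^2=\int\tilde\sigma_j\,(N*N*\tilde\sigma_j)\le4^{-j}$.

Put $s_j=t_j\sigma_j+\tilde\sigma_j$. We have $t_j\le C2^j$, $\|\sigma_j\|_1=C\rho_j^{d-4}$ and $\|q_j\|_2\le C\rho_j^{(d-4)/2}\le C8^{-j}$. Therefore

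$$\sum_js_j\in L^1(\mathbb R^d),\qquad\sum_jN*s_j\in L^2(\mathbb R^d).\tag{3.5}$$

Define $P=\sum_j(-1)^jN*s_j$ and $Y=-1-N*(bP)$. Then $Y\in H^2_{\rm loc}(\mathbb R^d)$ is smooth away from $0$, $\Delta Y=bP$, and $|Y-Z|\le11$. With $k_j=\frac\eta2\varepsilon_jM_j-12\to\infty$, Lemma 3.3 gives

$$(-1)^jY\ge k_j+1\qquad\text{on }\Sigma_j.\tag{3.6}$$

Set $\bar y=\zeta Y$, $\bar u=-\Delta\bar y$ and $\bar p=-\bar u/b$. Choose $j_0$ such that $k_j\ge0$ and $\zeta=1$ on $\{r\le2\rho_j\}$ for all $j\ge j_0$. Since $\bar p=P$ near $0$, the function

$$e=-\Delta\bar p-\sum_{j\ge j_0}(-1)^js_j$$

belongs to $C_c^\infty(\Omega\setminus\{0\})$. We take $\alpha_0=1/(1+\kappa)$ and

$$g(x,y)=e(x)y+\sum_{j\ge j_0}s_j(x)\,\Theta_1\big((-1)^jy-k_j\big),\qquad\phi_1=g+\frac12\Big(\frac1b-\alpha_0\Big)u^2.$$

For $|y|\le M$, only finitely many summands are nonzero. Thus $g$ is smooth, and Assumption 2.1 holds.

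By (3.6), $D_yg(\cdot,\bar y)=-\Delta\bar p$. Moreover, $|D_yg|\le|e|+\sum s_j$ for all $y$. By (2.2) and (3.5), $J_1$ is therefore finite and continuous on $L^2(\Omega)$. Lemma 2.3 shows that $\bar u$ is optimal. Property (a) follows from (3.6), and (b) follows from the density of bounded controls.

Suppose that $\bar p\in H^1(\Omega)$. Let $v_j=N*\tilde\sigma_j$. Choose cutoff functions $0\le\zeta_j\le1$, supported in $\{\rho_j/2<r<2\rho_j\}$, with $\zeta_j=1$ on $\Sigma_j$ and $|\nabla\zeta_j|\le C/r$. For $j\ge j_0$, Hardy's inequality gives

$$\|\nabla v_j\|_2^2=\int\tilde\sigma_jv_j\le\int s_j\zeta_jv_j=(-1)^j\int\nabla\bar p\cdot\nabla(\zeta_jv_j)\le C\|\nabla\bar p\|_2\|\nabla v_j\|_2.$$

This contradicts (3.4) and proves (c). ∎

Properties (a) and (b) remain true with $\tilde\sigma_j=0$. For $d\ne8$, the resulting $g$ has polynomial growth in $y$, because both $k_j$ and $\|s_j\|_\infty$ grow geometrically.

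## 4 Upper-level problem

Problem (IOP) amounts to minimizing $\psi(\alpha)=\frac12\|GS(\alpha)-y_d\|_2^2$ over $K$. We recall the stationarity concepts of Harder, Wachsmuth, 2018, Definition 3.3. The symbol $\mathcal N$ denotes the normal cone of convex analysis.

**Definition 4.1.** Let $\bar\alpha\in K$, $\bar u=S(\bar\alpha)$ and $\bar y=G\bar u$, and evaluate all derivatives at these data. The point $\bar\alpha$ is *weakly stationary* if there are $\bar p,\bar\mu,\bar\rho\in H_0^1(\Omega)$ and $\bar\lambda,\bar\nu,\bar z\in L^2(\Omega)$ with

$$
\begin{gathered}
-\Delta\bar p=D_y\phi,\qquad\bar p+D_u\phi+\bar\lambda=0,\qquad\bar\lambda\in\mathcal N_{U_{\rm ad}}(\bar u),\\
-\Delta\bar\mu=\bar\nu,\qquad-\Delta\bar\rho=\bar y-y_d-D_{yy}\phi\,\bar\mu-D_{yu}\phi\,\bar\nu,\\
\bar z=D_{uy}\phi\,\bar\mu+D_{uu}\phi\,\bar\nu-\bar\rho,\qquad\Big(\int_\Omega(D_y\phi_i\,\bar\mu+D_u\phi_i\,\bar\nu)\Big)_{i=1}^n\in\mathcal N_K(\bar\alpha),\\
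\bar\nu=0\text{ on }\{\bar\lambda\ne0\},\qquad\bar z=0\text{ on }\{u_a<\bar u<u_b\}.
\end{gathered}
$$

It is *C-stationary* if also $\bar\nu\bar z\le0$ a.e.

### 4.1 Consequences of boundedness

We show that (2.11) implies the remaining results in any dimension. The first lemma follows the bootstrap of Harder, Wachsmuth, 2018, Section 2.2. For bounded $u$, let

$$A(\alpha,u)=GD_y\phi(\cdot,Gu,u)+D_u\phi(\cdot,Gu,u).$$

If $S(\alpha)$ is bounded, then bounded variations show that $\lambda(\alpha)=-A(\alpha,S(\alpha))$ belongs to $\mathcal N_{U_{\rm ad}}(S(\alpha))$. This is a pointwise condition.

**Lemma 4.2.** If (2.11) holds, then $S\colon[0,2]^n\to L^\infty(\Omega)$ is Lipschitz continuous.

*Proof.* Let $u_j=S(\alpha^j)$ for $j=1,2$, and let $w=|u_1-u_2|$. We have

$$\big(A(\alpha^1,u_1)-A(\alpha^2,u_2)\big)(u_1-u_2)\le0\quad\text{a.e.}$$

Moreover, $\|A(\alpha^1,u_2)-A(\alpha^2,u_2)\|_\infty\le C|\alpha^1-\alpha^2|$. Integration and strong convexity give $\|w\|_2\le C|\alpha^1-\alpha^2|$.

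Used pointwise, with $D_{uu}\phi\ge\alpha_0$ and (2.1a), the same inequality gives $w\le C(|\alpha^1-\alpha^2|+Gw+G^2w)$. Iterating this more than $d/4$ times proves the claim. ∎

Assume (2.11), fix $\bar\alpha\in K$, and put $\bar\lambda=\lambda(\bar\alpha)$. We define

$$a=D_{uu}\phi,\qquad T=G\,D_{yy}\phi\,G+G\,D_{yu}\phi+D_{uy}\phi\,G,\qquad B\beta=\sum_i\beta_i(GD_y\phi_i+D_u\phi_i),$$

where the second derivatives act by multiplication. The operator $T$ is compact and self-adjoint on $L^2(\Omega)$, and $a+T\ge\alpha_0$. Let $\mathcal C$ be the cone of all $v\in L^2(\Omega)$ with $v=0$ on $\{\bar\lambda\ne0\}$, $v\ge0$ on $\{\bar u=u_a\}$ and $v\le0$ on $\{\bar u=u_b\}$.

**Lemma 4.3.** If (2.11) holds, then $S$ is directionally differentiable at $\bar\alpha$ as a map into $L^2(\Omega)$. For each feasible direction $\beta$, the derivative is the unique solution $v$ of

$$av=\operatorname{Proj}_{\mathcal C}(-B\beta-Tv).\tag{4.1}$$

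*Proof.* Equation (4.1) is a variational inequality on $\mathcal C$ with the coercive operator $a+T$. It has at most one solution.

Let $u_t=S(\bar\alpha+t\beta)$ and $v_t=(u_t-\bar u)/t$. By Lemma 4.2, $v_t$ is bounded in $L^\infty$. Dominated convergence gives

$$\lambda(\bar\alpha+t\beta)=\bar\lambda-t\big(B\beta+(a+T)v_t\big)+o(t)\quad\text{in }L^2(\Omega).$$

The normal cone condition can therefore be written as

$$u_t=\operatorname{Proj}_{U_{\rm ad}}\big(\bar u+\bar\lambda/a-t(B\beta+Tv_t)/a+o(t)\big).$$

The projection is Lipschitz, and its directional derivative at $\bar u+\bar\lambda/a$ is $\operatorname{Proj}_{\mathcal C}$. If $v_t\rightharpoonup v$ along a sequence $t\searrow0$, then $Tv_t\to Tv$. Hence $v_t\to v$ strongly, and $v$ solves (4.1). ∎

For stationarity we use a fixed point argument, which avoids the need for bounds on penalized problems.

**Lemma 4.4.** If (2.11) holds, then every local minimizer $\bar\alpha$ of $\psi$ on $K$ is C-stationary.

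*Proof.* Let $\mathcal M$ be the set of measurable $\theta\colon\Omega\to[0,1]$ with $\theta=1$ on $\{u_a<\bar u<u_b\}$ and $\theta=0$ on $\{\bar\lambda\ne0\}$. It is convex, and it is compact and metrizable in the weak-$\star$ topology of $L^\infty(\Omega)$.

For $\theta\in\mathcal M$ and $f\in L^2(\Omega)$, consider the equation $av=\theta(f-Tv)$. Every solution satisfies $av^2\le(f-Tv)v$, and hence $\alpha_0\|v\|_2\le\|f\|_2$. By the Fredholm alternative, there is a unique solution $v=R_\theta f$. The operator $R_\theta$ is self-adjoint, since for $\tilde v=R_\theta\tilde f$ the expression

$$(f,\tilde v)=(Tv,\tilde v)+\int\frac\theta a(f-Tv)(\tilde f-T\tilde v)$$

is symmetric. By compactness of $T$, the map $\theta\mapsto R_\theta f$ is continuous into the weak topology of $L^2(\Omega)$.

Let $f=G(\bar y-y_d)$, and let $\beta_\theta$ be the projection of $B^*R_\theta f$ onto the tangent cone of $K$ at $\bar\alpha$. Put

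$$v_\theta=-R_\theta B\beta_\theta,\qquad w_\theta=-B\beta_\theta-Tv_\theta,$$

so that $av_\theta=\theta w_\theta$. The map $\theta\mapsto w_\theta$ is continuous into the norm topology. Hence

$$\theta\mapsto\{\theta'\in\mathcal M\mid\theta'w_\theta=\operatorname{Proj}_{\mathcal C}w_\theta\}$$

has nonempty convex values and a closed graph. By the theorem of Glicksberg, 1952, such a self-map of a compact convex set has a fixed point $\theta$.

For this $\theta$, the function $v_\theta$ solves (4.1) with $\beta=\beta_\theta$. Local optimality gives

$$0\le\psi'(\bar\alpha;\beta_\theta)=(f,v_\theta)=-(B^*R_\theta f)\cdot\beta_\theta=-|\beta_\theta|^2.$$

Thus $\beta_\theta=0$, and $\bar\nu=R_\theta f$ satisfies $B^*\bar\nu\in\mathcal N_K(\bar\alpha)$.

Define $\bar p$, $\bar\mu$, $\bar\rho$ and $\bar z$ by their equations in Definition 4.1. Then $\bar z=(a+T)\bar\nu-f$. With $w=f-T\bar\nu$, we obtain $a\bar\nu=\theta w$ and $\bar z=-(1-\theta)w$. The remaining conditions follow from $\theta\in\mathcal M$. ∎

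### 4.2 The critical dimensions

An unbounded state makes the solution arbitrarily sensitive to a second state cost.

**Lemma 4.5.** Let $\phi_1$ and $\alpha_0$ define a singular problem with optimal state $\bar y$. Let $\omega\colon(0,1]\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. Then there is a convex $\phi_2=\phi_2(y)\in C^\infty(\mathbb R)$ such that, for $n=2$,

$$\|GS(1-t,t)-\bar y\|_2\ge\omega(t)\qquad\text{for all small }t>0.$$

*Proof.* We take $\phi_2(y)=\sum_{k\ge2}b_k\Theta_2(|y|-k+1)$ with numbers $b_k>0$ to be chosen. The sum is locally finite, $\phi_2(0)=0$, and $\phi_2(y)\ge\frac{b_k}2((|y|-k)^+)^2$.

Let $y_t=GS(1-t,t)$. We compare with the control $0$ and bound $\phi_1$ from below by its tangent plane at $(0,0)$. This gives $t\int\phi_2(y_t)\le C_0$, with $C_0>0$ independent of $t$ and of the $b_k$.

Since $\bar y$ is unbounded, $\tau_k=\|(|\bar y|-k)^+\|_2$ is positive for every $k$. Choose $t_k\searrow0$ with $\omega(t_k)\le\tau_k/2$, and set $b_k=8C_0/(t_{k+1}\tau_k^2)$. For $t\in[t_{k+1},t_k]$, we get $\|(|y_t|-k)^+\|_2\le\tau_k/2$. Hence $\|y_t-\bar y\|_2\ge\tau_k/2\ge\omega(t)$. ∎

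We can now state the main result.

**Theorem 4.6.** Consider one of the classes (I), (II), (III), and let $d^*=3$, $4$, $7$, respectively.

1. Let $1\le d\le d^*$. If $d\ge4$, assume that $\Omega$ is a box or has a $C^\infty$ boundary. Then, for every problem in the class:
   - $S\colon[0,2]^n\to L^\infty(\Omega)$ is bounded and Lipschitz continuous;
   - $S$ is directionally differentiable into $L^2(\Omega)$ at every point of $K$;
   - every local minimizer of (IOP) is C-stationary.

2. Let $d>d^*$, let $\Omega$ be any nonempty bounded open set, and let $\omega$ be as in Lemma 4.5. Then the class contains a problem with $n=2$ and $U_{\rm ad}=L^2(\Omega)$ such that, for a suitable $y_d$, the point $\bar\alpha=(1,0)$ is a global minimizer of (IOP) and:
   - $S(\bar\alpha)$ and $GS(\bar\alpha)$ are unbounded, and (P($\bar\alpha$)) restricted to bounded states has no solution;
   - $\psi(1-t,t)-\psi(\bar\alpha)\ge\omega(t)^2/2$ for all small $t>0$;
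   - $\bar\alpha$ is not weakly stationary in the sense of Definition 4.1.

   For $\omega(t)=1/(1-\log t)$, neither $\psi$ nor $S\colon K\to L^2(\Omega)$ is Hölder continuous or directionally differentiable at $\bar\alpha$.

*Proof.* For $d\le3$, part 1 is Harder, Wachsmuth, 2018, Theorems 2.7, 2.12, 2.13 and 4.8. For $d\ge4$, it follows from Theorem 2.8 and Lemmas 4.2 to 4.4.

For part 2, take $\phi_1$ from Example 3.1 for class (I) and from Example 3.4 otherwise. Add $\phi_2$ from Lemma 4.5, which preserves the class, and set $y_d=\bar y$. Then $\psi(\bar\alpha)=0$. The first assertion follows from (a) and (b), and the second from Lemma 4.5. Weak stationarity would force $\bar\lambda=0$ and $-D_u\phi(\cdot,\bar y,\bar u)\in H_0^1(\Omega)$, contrary to (c). ∎

Two questions are not decided here. If the coefficients $a_i$ in class (III) are required to be constant, our results give validity for $d\le7$ and failure for $d\ge9$. They do not cover $d=8$, where (3.1) vanishes at $\beta=1$. We also do not know whether Theorem 2.8 holds on arbitrary bounded open sets.

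## References

- Casas, E.; Wachsmuth, D. (2022). *A note on existence of solutions to control problems of semilinear partial differential equations*. arXiv:2203.12996.
- Dempe, S.; Harder, F.; Mehlitz, P.; Wachsmuth, G. (2019). "Solving inverse optimal control problems via value functions to global optimality". *Journal of Global Optimization* 74, pp. 297–325.
- Frehse, J. (1970). "On the boundedness of weak solutions of higher order nonlinear elliptic partial differential equations". *Bollettino della Unione Matematica Italiana* (4) 3, pp. 607–627.
- Glicksberg, I. L. (1952). "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points". *Proceedings of the American Mathematical Society* 3, pp. 170–174.
- Grunau, H.-C.; Sweers, G. (1997). "Classical solutions for some higher order semilinear elliptic equations under weak growth conditions". *Nonlinear Analysis* 28, pp. 799–807.
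- Harder, F.; Wachsmuth, G. (2018). *Optimality conditions for a class of inverse optimal control problems with partial differential equations*. Preprint SPP1962-048, whose numbering we use. Published in *Optimization* 68 (2019), pp. 615–643.
- Harder, F.; Wachsmuth, G. (2021). *M-stationarity for a class of MPCCs in Lebesgue spaces*. arXiv:2110.11693.
- Li, H. (2026). *Counterexamples for polyharmonic Dirichlet problems and m-harmonic capacity*. arXiv:2611.39554.
- Maz'ya, V. (2002). "The Wiener test for higher order elliptic equations". *Duke Mathematical Journal* 115, pp. 479–512.
- O'Neil, R. (1963). "Convolution operators and L(p,q) spaces". *Duke Mathematical Journal* 30, pp. 129–142.
- Peetre, J. (1966). "Espaces d'interpolation et théorème de Soboleff". *Annales de l'Institut Fourier* 16, pp. 279–317.
- Schnieders, I.; Sweers, G. (2021). "Classical solutions up to the boundary to some higher order semilinear Dirichlet problems". *Nonlinear Analysis* 207.
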